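\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tZ}{\widetilde{Z}}

\title{On De Finetti's control under Poisson observations for a group of companies: optimality of double barrier strategies in a multidimensional Markov additive model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
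\maketitle

\begin{abstract}
We study De Finetti's dividend and capital injection problem for $d$ companies arranged in an ownership tree. Their cash flows form an $\mathbb{R}^d$-valued Markov additive process with arbitrary dependence and jumps of either sign, subject to uniform first moment and discounting conditions. Each company pays dividends to its parent at Poisson times only and is kept solvent by capital from its parent, both at proportional prices. We prove that a double barrier strategy is optimal, each dividend barrier being a function of the state of the rest of the group. We then give a structural condition under which the problem splits into $d$ one-dimensional problems and the barriers do not depend on the surpluses. For a chain of companies, the condition says that only the lowest company can make losses. The condition is also necessary for such barriers to be optimal at all prices, provided that there are finitely many regimes, that each company has dividend dates of its own and, if the tree branches, that consolidated losses are unbounded whenever they occur. The case $d=1$ contains the theorem of Bo, Wang and Yan for spectrally positive Markov additive processes.
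\end{abstract}

\section{Introduction}

De Finetti \cite{DF} asked how a company should distribute its surplus in order to maximize the expected present value of its dividends. In the bail-out version of the question, the owners must also cover every deficit, at a cost. The typical answer is a double barrier strategy: pay out what exceeds an upper level, and inject just enough capital to stay above zero. For spectrally negative L\'evy processes this was proved in \cite{APP}.

Markov additive models allow the dynamics to change with the economic environment. The bail-out problem was solved for such models with finitely many regimes in \cite{NPY}, \cite{WYY} and \cite{MNPY}. When dividends can be paid only at the arrival times of a Poisson process, the optimality of a regime-modulated double barrier strategy was obtained in \cite{MMNP} in the spectrally negative case, and by Bo, Wang and Yan \cite[Theorem 2.1]{BWY} in the spectrally positive case. Mata, Noba and P\'erez \cite{MNP} then treated L\'evy processes with two-sided jumps. The most general result known to us is due to Noba \cite{Noba}, who allows two-sided jumps, a general modulating process and renewal dividend dates, and describes all optimal strategies. In all these works the surplus is one-dimensional.

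In this paper we extend the theorem of \cite{BWY} to every dimension. We consider a group of companies, each of which must remain solvent on its own. Dividends move up the ownership tree at Poisson times, and capital moves down at any time. A parent can distribute only the cash that it holds, and it finances the rescue of its subsidiaries, so the decisions of the companies are coupled. Under uniform first moment and discounting conditions we prove three results.
\begin{enumerate}
\item For every tree and every Markov additive cash flow, a double barrier strategy is optimal. The barrier of a company may depend on the state of the others. In a chain, this dependence is monotone and $1$-Lipschitz (Theorem \ref{thm1}).
\item Under a structural condition (H), the conclusion of \cite{BWY} survives in its original form. Each company compares its consolidated surplus with a level that depends only on the regime and on which companies may pay at that date. The levels come from $d$ one-dimensional problems, solved from the top down (Theorem \ref{thm2}).
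\item If (H) fails, there are prices for which no such levels are optimal. Here we assume finitely many regimes, dates at which a single company may pay and, for branching trees, unbounded losses (Theorem \ref{thm3}).
\end{enumerate}
We do not obtain scale function formulas, and we do not claim that the optimal strategy is unique.

Other dividend problems with several companies have been studied. Curve strategies for two collaborating compound Poisson insurers were introduced in \cite{AAM}. Two Brownian business lines with free and instantaneous transfers are treated in \cite{GSZ} and \cite{BDZ}, where the value depends on the total surplus only. A group whose members interact through contagious default is considered in \cite{JLYY}. We know of no earlier treatment of the present problem for $d\geq2$.

As in \cite{BWY}, we first solve an auxiliary problem with a final payoff and then use a fixed point argument. We stop the auxiliary problem at the first dividend date and propagate concavity, as Noba \cite{Noba} does for $d=1$. Two further ideas come from inventory theory. The use of consolidated variables, with penalties passed from one stage to the next, is the decomposition of Clark and Scarf \cite{CS}, which rests on a lemma of Karush \cite{Karush}. See \cite{ChenSong} for Markov-modulated demand, \cite{LuoShang} for a version involving cash, and \cite{HuSobel} for its failure in an inventory model with a dividend objective. Our monotonicity proof uses $L^\natural$-concavity \cite{Murota} in the manner of \cite{Zipkin} and \cite{HJ}. The additional difficulty here is that, between dividend dates, the surplus is obliquely reflected in an orthant, which in general destroys the decomposition. Most of our work goes into deciding when it survives, and into showing that level barriers fail otherwise.

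Section \ref{sec:model} sets up the problem and states the main theorems. Section \ref{sec:aux} treats the auxiliary problem. Theorems \ref{thm1} and \ref{thm2} are proved in Section \ref{sec:opt}, and Theorem \ref{thm3} in Section \ref{sec:nec}.

\section{Problem Formulation under Multidimensional Markov Additive Processes}\label{sec:model}

\subsection{Some preliminaries on groups and their cash flows}

The companies are labelled $1,\dots,d$. Each $k<d$ has a parent $\pi(k)>k$, and company $d$ belongs to outside shareholders. Let $C(k)=\{c:\pi(c)=k\}$ be the set of subsidiaries of $k$. Write $j\preceq k$ if $k$ is one of $j,\pi(j),\pi(\pi(j)),\dots$. The group is a \emph{chain} if $\pi(k)=k+1$ for all $k<d$.

If the companies hold surpluses $u_1,\dots,u_d$, the \emph{consolidated surplus} of $k$ is $z_k=\sum_{j\preceq k}u_j$. We use $z$ as the state variable and put
\[
\ell_k(z)=\sum_{c\in C(k)}z_c,\qquad u_k(z)=z_k-\ell_k(z),\qquad G=\{z\in\mathbb{R}^d:u_k(z)\geq0\text{ for all }k\}.
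\]
Inequalities, minima and maxima of vectors are taken coordinatewise. The set $G$ is a closed convex cone on which $0\leq z_k\leq z_d$. It is closed under minima, because each $\ell_k$ is non-decreasing. With $\e_k$ the $k$th unit vector, a payment $a$ from $k$ to its owner changes $z$ into $z-a\e_k$.

We work on a filtered space with a measurable family of probabilities $(\PP_i)_{i\in\cE}$, where $\cE$ is any measurable space of regimes. ``Almost surely'' refers to every $\PP_i$. The regime process $Y$ is progressively measurable, with $Y_0=i$ under $\PP_i$. The cash flow $X=(X^1,\dots,X^d)$ is adapted and c\`adl\`ag, with $X_0=0$. The consolidated cash flows are $S^k=\sum_{j\preceq k}X^j$.

The dividend dates are the arrival times $T_1<T_2<\cdots$ of an adapted Poisson process of rate $\gamma>0$. We put $T_0=0$ and $T=T_1$. At time $T_n$ one learns the set $A_n\subseteq\{1,\dots,d\}$ of companies that may pay. The $A_n$ are independent and identically distributed, with a law that does not depend on $i$, and $(T_n)$, $(A_n)$ and $(X,Y)$ are independent. This covers both a common clock and independent clocks.

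We assume the Markov additive property in the following form. If $\tau$ is deterministic or is one of the $T_n$, then, given $\mathcal{F}_\tau$, the process $(X_{\tau+t}-X_\tau,Y_{\tau+t})_{t\geq0}$, together with the subsequent dates and sets seen from $\tau$, has law $\PP_{Y_\tau}$.

The discount factor is $w_t=\exp(-\int_0^t\delta(Y_s)\dd s)$, where $\delta\geq0$ is measurable and the integrals are finite. Throughout the paper we assume that
\begin{equation}\label{standing}
\sup_{i\in\cE}\E_i\Big[\sup_{t\leq1}|X_t|\Big]<\infty\qquad\text{and}\qquad\rho:=\sup_{i\in\cE}\E_i[w_T]<1.
\end{equation}
Put
\[
\eta_n=\sum_{j=1}^d\sup_{T_n\leq t\leq T_{n+1}}|X^j_t-X^j_{T_n}|,\qquad \xi=\sum_{n\geq0}w_{T_n}\eta_n .
\]
Cutting $[0,T]$ into unit intervals shows that $m:=\sup_i\E_i[\eta_0]<\infty$. Also $\E_i[w_{T_n}]\leq\rho^n$. Hence $w_\infty=0$ almost surely, and $\E_i[\xi]\leq m/(1-\rho)$.

All integrators vanish at time $0-$. Since $w$ is continuous and non-increasing, integration by parts gives, for c\`adl\`ag functions $F\leq H$ of finite variation,
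\begin{equation}\label{parts}
\int_{[0,t]}w_s\,\dd(H-F)_s\geq w_t(H_t-F_t)\geq0.
\end{equation}

We recall Skorokhod's lemma \cite[Section IX.2]{Asm}. If $x$ is c\`adl\`ag and $x_0\geq0$, then $l_t=\sup_{s\leq t}(-x_s)^+$ is the only non-decreasing c\`adl\`ag function such that $l_0=0$, $x+l\geq0$, and $\dd l$ is carried by $\{x+l=0\}$. For $z\in G$ define, successively for $k=1,\dots,d$,
\begin{equation}\label{refl}
L^k_t(z)=\sup_{s\leq t}\Big(\sum_{c\in C(k)}L^c_s(z)-u_k(z)-X^k_s\Big)^+,\qquad \tZ_t(z)=z+S_t+L_t(z).
\end{equation}
This is a triangular case of the orthant reflection of \cite{HR}. The quantity $L^k(z)$ is the capital that $k$ needs when no dividends are paid. The following facts follow by induction on $k$.
\begin{itemize}
\item On any interval $[0,t]$, $L(z)$ is the smallest non-negative non-decreasing path $R$ for which $z+S+R$ stays in $G$.
\item $L^k_t(z)$ depends on $z$ only through $(z_j)_{j\preceq k}$, and is Lipschitz in $z$, uniformly in $t$ and in the path.
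\item $L^k_t(z)\leq L^k_t(0)\leq\sum_{j\preceq k}\sup_{s\leq t}|X^j_s|$. In particular, $L^k_T(z)\leq\eta_0$ and $\tZ^d_T(z)\leq z_d+2\eta_0$.
\end{itemize}

\subsection{Problem Formulation}

A strategy is a pair $(D,R)$ of adapted, non-negative, non-decreasing, c\`adl\`ag processes in $\mathbb{R}^d$. Here $D^k$ is the cumulative dividend paid by $k$ to its owner, and $R^k$ is the cumulative capital received from its owner. The process $D^k$ may increase only by jumps at those $T_n$, $n\geq1$, for which $k\in A_n$. Starting from $z\in G$, the controlled state is $Z=z+S-D+R$, so the surplus of company $k$ is
\begin{equation}\label{surplus}
U^k_t=u_k(Z_t)=u_k(z)+X^k_t-D^k_t+R^k_t+\sum_{c\in C(k)}(D^c_t-R^c_t).
\end{equation}
The strategy is \emph{admissible} if $U^k\geq0$ and $\E_i[\int_{[0,\infty)}w_t\,\dd R^k_t]<\infty$ for all $k$. Given \emph{prices} $p,\phi\in\mathbb{R}^d$ with $0\leq p\leq\phi$, the value function is
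\begin{equation}\label{goal}
V(z,i)=\sup_{(D,R)\text{ admissible}}\E_i\Big[\int_{[0,\infty)}w_t\,(p\cdot\dd D_t-\phi\cdot\dd R_t)\Big],\qquad (z,i)\in G\times\cE.
\end{equation}
In the basic example, $p_d=1<\phi_d$, while for $k<d$ we have $p_k=0$ and $\phi_k$ is a fee on emergency transfers. If $\delta$ is constant, a carrying cost at rate $h_kZ^k$, $h_k\geq0$, is covered by adding $h_k/\delta$ to both $p_k$ and $\phi_k$.

A \emph{barrier} is a family of measurable functions $\beta_k(z,i,A)\in[0,\infty]$ such that $\beta_k$ does not depend on $z_k$. The associated \emph{double barrier strategy} is defined as follows. Between dates, it injects the minimal amounts \eqref{refl}, restarted from $Z_{T_n}$ at each $T_n$. At a date $T_n$, the companies $k\in A_n$ act in increasing order, and company $k$ pays
\begin{equation}\label{pay}
u_k(z)\wedge\big(z_k-\beta_k(z,Y_{T_n},A_n)\big)^+,
\end{equation}
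where $z$ is the state when its turn comes. A \emph{level barrier} is a barrier $\beta_k=b_k(i,A)$ that does not depend on $z$ at all. We call a barrier \emph{optimal} if its strategy attains $V(z,i)$ for every $(z,i)$.

The next three theorems are our main results. Their proofs are given in Sections \ref{sec:opt} and \ref{sec:nec}.

\begin{thm}\label{thm1}
Under \eqref{standing}, $V(\cdot,i)$ is finite, continuous and concave, and there is an optimal barrier $\beta$, with $\beta_d<\infty$ if $p_d>0$. If the group is a chain, this barrier satisfies, for $z,z'\in G$ and $\alpha\geq0$,
\begin{equation}\label{mono}
z_j\leq z'_j+\alpha\ \text{ for all }j\neq k\quad\Longrightarrow\quad\beta_k(z,i,A)\leq\beta_k(z',i,A)+\alpha .
\end{equation}
\end{thm}

Call company $k$ \emph{exposed} if it can ever need capital, that is, if $\PP_i(L^k_t(0)>0\text{ for some }t)>0$ for some $i$. Our structural condition is the following.
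\begin{itemize}
\item[(H)] Every exposed company $k$ either has no subsidiary, or has exactly one subsidiary and an almost surely non-decreasing cash flow $X^k$.
\end{itemize}
By the Markov additive property at rational times, a cash flow that is almost surely non-negative is almost surely non-decreasing. Hence a chain satisfies (H) if and only if $X^2,\dots,X^d$ are non-decreasing, with no restriction on $X^1$.

\begin{thm}\label{thm2}
Assume \eqref{standing} and \textup{(H)}. Then
\[
V(z,i)=\sum_{k=1}^dv_k(z_k,i),
\]
where the concave functions $v_d,\dots,v_1$ are determined in this order by the one-dimensional equations \eqref{rec}, and a level barrier $b$ is optimal. Moreover:
\begin{enumerate}
\item[\textup{(i)}] $v_d$ and $b_d$ are the value function and an optimal barrier of a single company with cash flow $S^d$, prices $(p_d,\phi_d)$ and the dividend dates of company $d$;
\item[\textup{(ii)}] $b_k<\infty$ if $p_k>0$;
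\item[\textup{(iii)}] all $b_k$ are strictly positive if $p_k<\phi_k$ for all $k$ and $\inf\{t>0:S^d_t<0\}=0$ almost surely.
\end{enumerate}
\end{thm}

To recover \cite[Theorem 2.1]{BWY}, take $d=1$, $A_n=\{1\}$ and $p_1=1<\phi_1$. Then (H) is automatic. Condition \eqref{standing} follows from the finite means and positive discount rates used in \cite{BWY}. Part (iii) applies because a spectrally positive L\'evy process that is not a subordinator enters $(-\infty,0)$ immediately \cite[Theorem VII.1]{Bertoin}. In \cite{BWY} the discounted injections need only be almost surely finite. This does not change the value, since by \eqref{Dbound} below a strategy for which they are not integrable earns $-\infty$.

\begin{thm}\label{thm3}
Assume \eqref{standing}, that $\cE$ is finite and $Y$ is right-continuous, and that $\PP_i(A_1=\{k\})>0$ for every $k$. If the group is not a chain, assume also that each $S^k$ is either almost surely non-decreasing or satisfies
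\begin{equation}\label{unb}
\PP_i\Big(\inf_{t\geq0}S^k_t<-x\Big)>0\qquad\text{for all }i\in\cE,\ x>0.
\end{equation}
Then an optimal level barrier exists for all prices with $0<p_k<\phi_k$, $1\leq k\leq d$, if and only if \textup{(H)} holds.
\end{thm}

The assumption on the $S^k$ always holds when $X$ is a L\'evy process.

\section{Auxiliary Dividend Problem with Final Payoff at the First Date}\label{sec:aux}

In this section the group is controlled up to time $T$ only, and then receives a payoff $f(Z_T,Y_T)$. Fix $\kappa>0$ such that $\theta:=\rho+2m/\kappa<1$. Let $\cB$ be the Banach space of measurable functions on $G\times\cE$ that are continuous in $z$ and satisfy
\[
\|f\|:=\sup_{z,i}\frac{|f(z,i)|}{\kappa+z_d}<\infty .
\]
We often omit the argument $i$. Put $|p|=\sum_kp_k$ and $\nu=m|p|/(1-\rho)$. Let $\cC$ consist of those $f\in\cB$ that are concave in $z$, are bounded above by $p\cdot z+\nu$, and satisfy
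\begin{equation}\label{slope}
f(z+r)\leq f(z)+\phi\cdot r\qquad\text{whenever }r\geq0\text{ and }z,z+r\in G.
\end{equation}
The set $\cC$ is closed and contains $0$.

The best use of a date at which the companies in $A$ may pay is described by
\begin{equation}\label{defM}
\cM_Af(z)=\max\{f(y)+p\cdot(z-y):\ y\in G,\ y\leq z,\ y_j=z_j\text{ for }j\notin A\}.
\end{equation}
We write $\cM_k$ for $\cM_{\{k\}}$. The first lemma shows, among other things, that the companies may act one at a time.

\begin{lem}\label{lemM}
If $k=\min A$, then $\cM_A=\cM_k\cM_{A\setminus\{k\}}$. The operator $\cM_A$ maps $\cB$ into $\cB$ and $\cC$ into $\cC$, and $\|\cM_Af-\cM_Ag\|\leq\|f-g\|$.
\end{lem}

\begin{proof}
Let $y$ be feasible in \eqref{defM}. The subsidiaries of $k$ are not in $A$, so $y_k\geq\ell_k(y)=\ell_k(z)$. Thus $z-(z_k-y_k)\e_k\in G$, and $y$ is feasible from this point for $A\setminus\{k\}$. Conversely, two such moves compose to a feasible move. This proves the factorization.

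The formula
\[
\cM_kf(z)=\max_{0\leq s\leq1}\{f(z-su_k(z)\e_k)+p_ksu_k(z)\}
\]
shows that continuity in $z$ is preserved. So is measurability, since rational $s$ suffice. The norm bounds follow from $y_d\leq z_d$.

Let $f\in\cC$. The feasible pairs $(z,y)$ form a convex set, so $\cM_Af$ is concave, and clearly $\cM_Af\leq p\cdot z+\nu$. To check \eqref{slope}, let $y$ be feasible from $z+r$ and put $r'=(y-z)^+\leq r$. Then $y\wedge z=y-r'$ is feasible from $z$, and
\[
f(y)+p\cdot(z+r-y)\leq f(y\wedge z)+p\cdot(z-y\wedge z)+\phi\cdot r'+p\cdot(r-r')\leq\cM_Af(z)+\phi\cdot r.\qedhere
\]
\end{proof}

We turn to the time before the date. For a family $g=(g^A)_A$ of elements of $\cB$, put
\[
\cQ g(z,i)=\E_i\Big[-\int_{[0,T]}w_t\,\phi\cdot\dd L_t(z)+w_T\,g^{A_1}(\tZ_T(z),Y_T)\Big].
\]
The next lemma shows that minimal injection is optimal path by path.

\begin{lem}\label{lemQ}
\textup{(i)} Fix $T$ and the paths of $X$ and $w$. Let $h:G\to\mathbb{R}$ be concave and satisfy \eqref{slope}. Then the maximum
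\begin{equation}\label{Gamma}
\Gamma(z)=\max_R\Big\{-\int_{[0,T]}w_t\,\phi\cdot\dd R_t+w_Th(z+S_T+R_T)\Big\},
\end{equation}
over non-negative non-decreasing c\`adl\`ag paths $R$ with $z+S+R\in G$ on $[0,T]$, is attained at $R=L(z)$. The function $\Gamma$ is concave and satisfies \eqref{slope}.

\textup{(ii)} We have $\cQ g\in\cB$ and $\|\cQ g-\cQ\bar g\|\leq\theta\max_A\|g^A-\bar g^A\|$. If all $g^A$ belong to $\cC$, then $\cQ g\in\cC$ and
\begin{equation}\label{growth}
\cQ g(z,i)\leq\rho\,p\cdot z+\nu .
\end{equation}
\end{lem}

\begin{proof}
(i) Every feasible $R$ dominates $L=L(z)$. By \eqref{parts} and \eqref{slope},
\[
\int_{[0,T]}w_t\,\phi\cdot\dd(R-L)_t\geq w_T\,\phi\cdot(R_T-L_T)\geq w_T\big(h(z+S_T+R_T)-h(z+S_T+L_T)\big).
\]
So $L$ is a maximizer. The feasible pairs $(z,R)$ form a convex set, which gives concavity. If $R$ is feasible from $z+r$, then $R+r$ is feasible from $z$, at the extra cost $\phi\cdot r$. This gives \eqref{slope}.

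(ii) The properties listed after \eqref{refl} and dominated convergence give $\cQ g\in\cB$. The contraction bound follows from
\[
\E_i[w_T(\kappa+\tZ^d_T(z))]\leq\rho(\kappa+z_d)+2m\leq\theta(\kappa+z_d).
\]
If all $g^A\in\cC$, then concavity and \eqref{slope} follow from (i) by taking expectations. Finally, by \eqref{parts} and $p\leq\phi$, the integrand in $\cQ g$ is at most $w_T(p\cdot z+\nu)+|p|\eta_0$. Since $\rho\nu+m|p|=\nu$, we obtain \eqref{growth}.
\end{proof}

For a chain, $G=\{0\leq z_1\leq\dots\leq z_d\}$. Let $\one=(1,\dots,1)$ and, for $\alpha\geq0$, write
\[
z\sqcap z'=(z+\alpha\one)\wedge z',\qquad z\sqcup z'=z\vee(z'-\alpha\one).
\]
These operations preserve $G$, are monotone, commute with a common translation of $z$ and $z'$, and satisfy $z\sqcap z'+z\sqcup z'=z+z'$. We call $f$ \emph{$L^\natural$-concave} if
\begin{equation}\label{Lnat}
f(z\sqcap z')+f(z\sqcup z')\geq f(z)+f(z')\qquad\text{for all }z,z'\in G,\ \alpha\geq0.
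\end{equation}

\begin{lem}\label{lemL}
For a chain, $\cM_A$ and $\cQ$ preserve $L^\natural$-concavity within $\cC$.
\end{lem}

\begin{proof}
Let $y,y'$ be maximizers in \eqref{defM} for $z,z'$. Then $y\sqcap y'$ and $y\sqcup y'$ are feasible from $z\sqcap z'$ and $z\sqcup z'$ respectively, and the sum of the two dividend vectors is unchanged. Applying \eqref{Lnat} to $y,y'$ proves the claim for $\cM_A$.

Similarly, let $R,R'$ be maximizers in \eqref{Gamma} for $z,z'$. The paths
\[
(z+R)\sqcap(z'+R')-z\sqcap z'\qquad\text{and}\qquad(z+R)\sqcup(z'+R')-z\sqcup z'
\]
are non-negative and non-decreasing, and their sum is $R+R'$. From $z\sqcap z'$ and $z\sqcup z'$ they produce the states $(z+S+R)\sqcap(z'+S+R')$ and $(z+S+R)\sqcup(z'+S+R')$, which lie in $G$. Hence $\Gamma$ inherits \eqref{Lnat} from $h$. It remains to take expectations.
\end{proof}

The following two lemmas prepare for level barriers. The \emph{first maximizer} of a continuous concave function on a closed subinterval of $[0,\infty)$ is its smallest maximum point, or $\infty$ if there is none. The function is strictly increasing to the left of this point and non-increasing to the right of it. For a function $g$ on $[0,\infty)$, put
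\[
\cN_kg(x)=\max_{0\leq y\leq x}\{g(y)+p_k(x-y)\}.
\]
We need Karush's lemma \cite{Karush} in the following form.

\begin{lem}\label{lemK}
Let $g$ be continuous and concave, and let $b$ be the first maximizer of $g(x)-p_kx$ on $[0,\infty)$. Then $\omega:=g-\cN_kg$ is concave and non-increasing, vanishes for $x\leq b$, and
\[
\max_{a\leq y\leq x}\{g(y)+p_k(x-y)\}=\cN_kg(x)+\omega(a),\qquad0\leq a\leq x.
\]
\end{lem}

\begin{proof}
With $h(x)=g(x)-p_kx$, we have $\cN_kg(x)=p_kx+h(x\wedge b)$ and $\omega(x)=h(x)-h(x\wedge b)$. This gives the properties of $\omega$. The identity reads $\max_{[a,x]}h=h(x\wedge b)+h(a)-h(a\wedge b)$, and it holds in each of the cases $x\leq b$, $a\leq b\leq x$ and $b\leq a$.
\end{proof}

Next we give a condition under which the reflection \eqref{refl} splits into one-dimensional reflections. It is weaker than (H), which will matter in Section \ref{sec:nec}. The condition is that, almost surely,
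\begin{equation}\label{cover}
X^k_t\geq\sum_{l\in C(k)\setminus\{c\}}L^l_t(0)\qquad\text{for all }t\geq0,\text{ all }k\text{ and all }c\in C(k).
\end{equation}

\begin{lem}\label{lemS}
Condition \textup{(H)} implies \eqref{cover}. Condition \eqref{cover} implies that, almost surely,
\begin{equation}\label{split}
L^k_t(z)=\sup_{s\leq t}(-z_k-S^k_s)^+\qquad\text{for all }k,\ t\geq0\text{ and }z\in G.
\end{equation}
\end{lem}

\begin{proof}
Assume (H). If $k$ is not exposed, then $X^k\geq\sum_{l\in C(k)}L^l(0)$ by \eqref{refl}. If $k$ is exposed and has a subsidiary, then \eqref{cover} only asks that $X^k\geq0$. So \eqref{cover} holds.

Now assume \eqref{cover}. Formula \eqref{split} is clear if $C(k)=\emptyset$. Otherwise, suppose that it holds for the subsidiaries of $k$, and fix $c\in C(k)$. By \eqref{cover} and the Markov additive property, almost surely, for all rational $s$ and all $t\geq s$,
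\[
X^k_t-X^k_s\geq\sum_{l\in C(k)\setminus\{c\}}\sup_{s\leq r\leq t}(S^l_s-S^l_r)\geq\sum_{l\in C(k)\setminus\{c\}}\big(L^l_t(z)-L^l_s(z)\big).
\]
By right-continuity, $F=u_k(z)+X^k-\sum_{l\in C(k)\setminus\{c\}}L^l(z)$ is non-decreasing. Since $L^k_t=\sup_{s\leq t}(L^c_s-F_s)^+$, it follows that $\dd L^k\leq\dd L^c$ as measures.

By Skorokhod's lemma, $\dd L^c$ is carried by $\{\tZ^c=0\}$, and $\dd L^k$ is carried by $\{u_k(\tZ)=0\}$. As $c$ was arbitrary, $\dd L^k$ is carried by $\{\tZ^k=0\}$. But $\tZ^k=z_k+S^k+L^k\geq0$, so the uniqueness in Skorokhod's lemma gives \eqref{split}.
\end{proof}

We can now solve the auxiliary problem. Write $z^{k,y}$ for the vector $z$ with its $k$th coordinate replaced by $y$. For $z\in G$, the set $I_k(z)=\{y:z^{k,y}\in G\}$ is a closed interval with left endpoint $\ell_k(z)$. For $f\in\cC$, let $\beta^f_k(z,i,A)$ be the first maximizer on $I_k(z)$ of
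\begin{equation}\label{beta}
y\longmapsto\cM_{A\cap(k,d]}f(z^{k,y},i)-p_ky .
\end{equation}
It does not depend on $z_k$. It is measurable, because a point $y\in I_k(z)$ lies strictly below it exactly when \eqref{beta} takes a larger value at some rational $y'>y$ in $I_k(z)$. Finally, define
\[
\cT f=\cQ\big((\cM_Af)_A\big).
\]

\begin{thm}\label{thmaux}
Let $f\in\cC$. Every admissible strategy from $z$ satisfies, almost surely,
\begin{equation}\label{oneperiod}
\int_{[0,T]}w_t(p\cdot\dd D_t-\phi\cdot\dd R_t)+w_Tf(Z_T,Y_T)\leq-\int_{[0,T]}w_t\,\phi\cdot\dd L_t(z)+w_T\cM_{A_1}f(\tZ_T(z),Y_T).
\end{equation}
Equality holds for the double barrier strategy with barrier $\beta^f$. Hence this strategy solves the auxiliary problem, whose value is $\cT f$.
\end{thm}

\begin{proof}
Since $T$ has a density and is independent of $X$, the process $X$ is almost surely continuous at $T$. So $Z_T-Z_{T-}=\Delta R_T-\Delta D_T$. The point $y=Z_{T-}\wedge Z_T$ is feasible from $Z_{T-}$ in \eqref{defM} with $A=A_1$. Using $p\leq\phi$ and then \eqref{slope}, and omitting $Y_T$, we get
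\[
p\cdot\Delta D_T-\phi\cdot\Delta R_T+f(Z_T)\leq p\cdot(Z_{T-}-y)-\phi\cdot(Z_T-y)+f(Z_T)\leq\cM_{A_1}f(Z_{T-}).
\]
Now apply Lemma \ref{lemQ}(i), with $h=\cM_{A_1}f(\cdot,Y_T)$, to the path $R$ with its jump at $T$ removed. This proves \eqref{oneperiod}.

The double barrier strategy uses $R=L(z)$ on $[0,T]$. When company $k$ acts at a state $z'$, it moves its coordinate to $z'_k\wedge\beta^f_k$, which maximizes \eqref{beta} over $[\ell_k(z'),z'_k]$. By the factorization in Lemma \ref{lemM}, the successive payments attain $\cM_{A_1}f$.
\end{proof}

\section{Optimality of Regime-modulated Double Barrier Strategies}\label{sec:opt}

We pass from the auxiliary problem to \eqref{goal} by iteration. The following estimates justify the passage to the limit.

\begin{lem}\label{lemB}
For every admissible strategy from $z$,
\begin{equation}\label{Dbound}
\int_{[0,\infty)}w_t\,\dd D^k_t\leq z_d+\xi+\int_{[0,\infty)}w_t\,\dd R^k_t,
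\end{equation}
and $\E_i[w_{T_n}(\kappa+Z^d_{T_n})]\to0$. Every double barrier strategy is admissible, with $\int_{[0,\infty)}w_t\,\dd R^k_t\leq\xi$.
\end{lem}

\begin{proof}
Let $H_t=z_d+\sum_{n\geq0:\,T_n\leq t}\eta_n$, so that $z_k+S^k\leq H$ and $\int_{[0,\infty)}w\,\dd H=z_d+\xi$. From $Z^k\geq0$ we get $D^k\leq H+R^k$, and \eqref{parts} gives \eqref{Dbound}. This step uses no integrability. Next,
\[
w_tZ^d_t\leq\int_{[0,t]}\frac{w_t}{w_s}\,w_s\,\dd(H+R^d)_s .
\]
As $t\to\infty$, the right side tends to $0$ by dominated convergence. It is bounded by the integrable variable $\int_{[0,\infty)}w\,\dd(H+R^d)$, which gives the second claim. Finally, under a double barrier strategy, $R^k$ grows by at most $\eta_n$ on $(T_n,T_{n+1}]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Lemmas \ref{lemM} and \ref{lemQ}, $\cT$ is a contraction of $\cB$ that preserves $\cC$. Its unique fixed point $f\in\cB$ therefore lies in $\cC$. For an admissible strategy and $n\geq1$, put
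\[
\Psi_n=\int_{[0,T_n]}w_t(p\cdot\dd D_t-\phi\cdot\dd R_t)+w_{T_n}f(Z_{T_n},Y_{T_n}).
\]
These variables are integrable by Lemma \ref{lemB}. The pathwise inequality \eqref{oneperiod} applies equally to each period $(T_n,T_{n+1}]$. Together with the Markov additive property and $\cT f=f$, it gives
\begin{equation}\label{super}
f(z,i)\geq\E_i[\Psi_1]\geq\E_i[\Psi_2]\geq\cdots,
\end{equation}
with equalities for the barrier $\beta^f$. By Lemma \ref{lemB}, $\E_i[\Psi_n]$ converges to the expected payoff of the strategy. Hence $V=f$, and $\beta=\beta^V$ is optimal. For $k=d$, the function \eqref{beta} is $V(z^{d,y},i)-p_dy$. If $p_d>0$, it tends to $-\infty$ by \eqref{growth}, so $\beta_d<\infty$.

Suppose that the group is a chain. By Lemma \ref{lemL}, $V=\lim_n\cT^n0$ is $L^\natural$-concave, and so is $h(x)=\cM_{A\cap(k,d]}V(x,i)-p_kx_k$. Let $z,z',\alpha$ be as in \eqref{mono}. We may assume that $y'=\beta_k(z',i,A)$ is finite. Let $x'=(z')^{k,y'}$, and let $x=z^{k,y}$ for any $y\in I_k(z)$ with $y>y'+\alpha$. The point $x'\sqcup x$ agrees with $z'$ off the $k$th coordinate, so $h(x'\sqcup x)\leq h(x')$. Also $x'\sqcap x=z^{k,y'+\alpha}$. Now \eqref{Lnat} gives $h(z^{k,y'+\alpha})\geq h(z^{k,y})$. Hence $\beta_k(z,i,A)\leq y'+\alpha$.
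\end{proof}

We next construct the functions in Theorem \ref{thm2}. Let $\cB_k$, $\cC_k$ and $\cQ_k$ be the objects of Section \ref{sec:aux} for a single company with cash flow $S^k$ and prices $(p_k,\phi_k)$. We keep the constants $m$ and $\kappa$, which is allowed because $\sup_{t\leq T}|S^k_t|\leq\eta_0$, and we still index families by subsets of $\{1,\dots,d\}$. Let $\cN^A_k$ be $\cN_k$ if $k\in A$, and the identity otherwise. Starting from $\omega^A_d=0$, consider, for $k=d,\dots,1$, the equations
\begin{equation}\label{rec}
g^A_k=v_k+\omega^A_k,\qquad v_k=\cQ_k\big((\cN^A_kg^A_k)_A\big),\qquad\omega^A_c=g^A_k-\cN^A_kg^A_k\quad\text{for }c\in C(k).
\end{equation}
The term $\omega^A_c$ charges company $c$ for holding cash that its parent would have paid out.

\begin{lem}\label{lemR}
The equations \eqref{rec} have a unique solution with $v_k\in\cC_k$ for all $k$. If \textup{(H)} holds and $k$ is not exposed, then $g^A_k-\cN^A_kg^A_k$ is linear in $x$.
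\end{lem}

\begin{proof}
Suppose that the $\omega^A_k$ belong to $\cB_k$, are concave and non-increasing, and vanish at $0$. Then $f+\omega^A_k\in\cC_k$ for every $f\in\cC_k$. By Lemmas \ref{lemM} and \ref{lemQ}, the map
\begin{equation}\label{onemap}
f\longmapsto\cQ_k\big((\cN^A_k(f+\omega^A_k))_A\big)
\end{equation}
is a contraction of $\cC_k$, and $v_k$ must be its fixed point. By Lemma \ref{lemK}, the $\omega^A_c$ for $c\in C(k)$ have the properties just assumed. This proves the first claim by downward induction.

Assume (H). If an exposed company $k$ has a subsidiary $c$, then $L^k(0)\leq L^c(0)$, so $c$ is exposed. Thus the parent of an unexposed company is unexposed. Let $k$ be unexposed. By downward induction we may assume that the $\omega^A_k$ are linear. If $f\in\cC_k$ is affine in $x$, then $f+\omega^A_k$ is affine with slope at most $p_k$, so $\cN^A_k(f+\omega^A_k)$ is affine. Moreover $S^k=\tZ^k(0)\geq0$, so $\cQ_k$ involves no reflection. Hence \eqref{onemap} preserves affine functions, and $v_k$ is affine. Therefore $g^A_k-\cN^A_kg^A_k$ is affine, and it vanishes at $0$.
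\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Put $F(z,i)=\sum_jv_j(z_j,i)$, so that $F\in\cB$. We claim that, for $k=d,\dots,0$,
\begin{equation}\label{tele}
\cM_{A\cap(k,d]}F(z)=\sum_{j>k}\cN^A_jg^A_j(z_j)+\sum_{j\leq k}v_j(z_j)+\sum_{j<d:\ j\leq k<\pi(j)}\omega^A_j(z_j).
\end{equation}
This is trivial for $k=d$. Suppose that it holds for some $k\geq1$. The terms that involve $z_k$ add up to $g^A_k(z_k)$. If $k\notin A$, then $\omega^A_c=0$ for $c\in C(k)$, and \eqref{tele} holds for $k-1$. If $k\in A$, then by Lemma \ref{lemK} the operator $\cM_k$ replaces $g^A_k(z_k)$ by
\[
\cN_kg^A_k(z_k)+(g^A_k-\cN_kg^A_k)(\ell_k(z))=\cN_kg^A_k(z_k)+\sum_{c\in C(k)}\omega^A_c(z_c).
\]
The equality is clear if $k$ has at most one subsidiary. Otherwise $k$ is unexposed by (H), and it follows from Lemma \ref{lemR}. This proves \eqref{tele}.

For $k=0$ we get $\cM_AF(z)=\sum_j\cN^A_jg^A_j(z_j)$. By Lemma \ref{lemS}, $\cQ$ acts on such a sum as $\cQ_j$ on its $j$th term. Hence $\cT F=F$ by \eqref{rec}, and so $F=V$.

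Let $b_k(i,A)$ be the first maximizer of $g^A_k(x,i)-p_kx$ on $[0,\infty)$. By \eqref{tele}, $\beta^V_k(z,i,A)$ is $b_k(i,A)$ truncated to the interval $I_k(z)$. Both give the same payment \eqref{pay}, so $b$ is optimal.

Since $\omega^A_d=0$, the equation for $v_d$ is the fixed point equation of the single company in (i), which proves (i). By \eqref{growth}, $g^A_k(x)\leq v_k(x)\leq\rho p_kx+\nu$, which proves (ii).

Under the hypothesis of (iii), company $d$ is exposed. By (H) and the proof of Lemma \ref{lemR}, all companies are exposed, the group is a chain, and $S^k\leq S^d$. Therefore $\tau_x=\inf\{t:S^k_t<-x\}$ tends to $0$ almost surely as $x\downarrow0$. Write $v_k(x,i)=\E_i[\Gamma(x)]$, with $\Gamma$ the one-company function \eqref{Gamma}. If $\tau_x\leq T$, the reflected paths started from $x$ and from $0$ coincide from time $\tau_x$ on, and by then the second has received $x$ more capital. Hence
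\[
\phi_kw_{\tau_x}\leq\frac{\Gamma(x)-\Gamma(0)}{x}\leq\phi_k\qquad\text{on }\{\tau_x\leq T\}.
\]
By concavity, the quotient increases as $x\downarrow0$. Monotone convergence shows that $v_k(\cdot,i)$ has right derivative $\phi_k>p_k$ at $0$. In particular $b_d>0$. If $b_{k+1}(i,A)>0$, then $\omega^A_k(\cdot,i)$ vanishes near $0$ by Lemma \ref{lemK}, and so $b_k(i,A)>0$ as well.
\end{proof}

\section{Necessity of the Structural Condition}\label{sec:nec}

Throughout this section the assumptions of Theorem \ref{thm3} are in force. We say that a group with given prices has property (P) if there are $b_k(i)\in[0,\infty]$ such that, for all $k$, $i$ and $z\in G$,
\begin{equation}\tag{P}
u_k(z)\wedge(z_k-b_k(i))^+\quad\text{maximizes}\quad a\mapsto p_ka+V(z-a\e_k,i)\quad\text{on }[0,u_k(z)].
\end{equation}
The \emph{subgroup} headed by $k$ consists of the companies $j\preceq k$. The next lemma allows us to work with subgroups and with vanishing prices.

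\begin{lem}\label{lemP}
Suppose that an optimal level barrier exists whenever $0<p_k<\phi_k$ for all $k$. Then every subgroup has property \textup{(P)} for all prices $0\leq p\leq\phi$.
\end{lem}

\begin{proof}
Let $b$ be an optimal level barrier and put $b_k(i)=b_k(i,\{k\})$. Fix $k$ and $i$. Let $\zeta(z)\geq0$ be the amount by which the payment in (P) falls short of the maximum. The function $\zeta$ is continuous. By \eqref{super}, the payoff of the strategy from $(z,i)$ is at most
\[
\E_i[\Psi_1]\leq V(z,i)-\E_i\big[w_T\zeta(\tZ_T(z));\,A_1=\{k\},\,Y_T=i\big].
\]
Suppose that $\zeta(z)>0$. By right-continuity there is $t_0>0$ such that, with positive probability, $Y_t=i$ and $\zeta(\tZ_t(z))>0$ for all $t\leq t_0$. This event is independent of $\{T\leq t_0,\,A_1=\{k\}\}$. So the last expectation is positive, which contradicts optimality. Thus (P) holds whenever $0<p_k<\phi_k$ for all $k$.

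By Theorem \ref{thm1}, $V$ is the maximum payoff over double barrier strategies. By Lemma \ref{lemB}, it is therefore Lipschitz in $(p,\phi)$, locally uniformly in $z$. Given $0\leq p\leq\phi$, approximate these prices by prices with strict inequalities, and pass to a subsequence along which all $b_k(i)$ converge in $[0,\infty]$. The payment in (P) is continuous in $b_k(i)$, so (P) holds in the limit.

Finally, fix $k$ and set $p_l=\phi_l=0$ for $l\not\preceq k$. An admissible strategy of the group restricts to one of the subgroup headed by $k$. Conversely, by \eqref{surplus}, an admissible strategy of the subgroup extends at no cost if we put
\[
D^l=0,\qquad R^l_t=\mathbf{1}_{\{k\preceq l\}}R^k_t+\sum_{j\preceq l,\ j\not\preceq k}\sup_{s\leq t}|X^j_s|\qquad\text{for }l\not\preceq k .
\]
So the two value functions agree, and the subgroup inherits (P).
\end{proof}

We also need a lower bound for the value of cash in the top company.

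\begin{lem}\label{lemC}
We have $V(z+\e_d,i)-V(z,i)\geq\phi_d\,\E_i[w_T(L^d_T(z)\wedge1)]$.
\end{lem}

\begin{proof}
Take the optimal double barrier strategy from $z$ and replace $R^d$ by $(R^d-1)^+$. The result is admissible from $z+\e_d$. It saves $\phi_d\int w\,\dd(R^d\wedge1)\geq\phi_dw_T(L^d_T(z)\wedge1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Sufficiency is Theorem \ref{thm2}. For necessity, we assume the conclusion of Lemma \ref{lemP} and deduce (H).

\medskip\noindent\emph{Step 1: condition \eqref{cover} holds.}
Suppose that it fails for $k$ and $c\in C(k)$. Passing to a subgroup, we may assume that $k=d$. Put
\[
\Theta_t=\sup_{s\leq t}\Big(\sum_{l\in C(d)\setminus\{c\}}L^l_s(0)-X^d_s\Big)^+ .
\]
There is $i$ with $\E_i[w_T(\Theta_T\wedge1)]>0$. Take $p_d=1$, take $\phi_d$ so large that $\phi_d\E_i[w_T(\Theta_T\wedge1)]>1$, and let all other prices be $0$.

If $b_d(i)=\infty$, then (P) gives $V(x\e_d,i)\geq x+V(0,i)$ for all $x\geq0$, contrary to \eqref{growth}. So we can consider the state $z$ with $u_c(z)=b_d(i)$ and all other surpluses $0$. At $z+\e_d$, the payment of company $d$ in (P) equals $1$. Hence $V(z+\e_d,i)\leq1+V(z,i)$. But $L^d(z)\geq\Theta$ by \eqref{refl}, and this contradicts Lemma \ref{lemC}.

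\medskip\noindent\emph{Step 2: reduction to an exposed company with two subsidiaries.}
By \eqref{cover}, $X^k$ is non-negative, and hence non-decreasing, whenever $k$ has a subsidiary. This proves (H) for a chain. In general, it remains to rule out an exposed company with two distinct subsidiaries $c$ and $c'$. Suppose that there is one. We may again assume that it is $d$.

Company $c$ is exposed, since otherwise \eqref{cover} would give $L^d(0)=0$. By Lemma \ref{lemS}, formula \eqref{split} holds. So neither $S^c$ nor $S^d$ is almost surely non-decreasing, and both satisfy \eqref{unb}. Fix $i$ and put
\[
\chi=(1-L^c_T(0))^+,\qquad\varepsilon=\tfrac12(1-\rho)\,\E_i[w_T\chi;\,A_1=\{d\}]>0.
\]
Take $p_d=1$, $\phi_c=\varepsilon$ and $\phi_d\geq1$, and let all other prices be $0$. We shall show that $b_c(i)<1$ for every $\phi_d$, and that this is impossible for large $\phi_d$.

Let $v$ be the value function of a single company with cash flow $S^d$, prices $(1,\phi_d)$ and the dates of company $d$. Let $\bar b(j)$ be the first maximizer of $v(x,j)-x$, and put $\omega=v-\cN_dv$. Consider the closed set of those $f\in\cB$ for which $f(z,j)-v(z_d,j)$ does not depend on $z_d$. For such $f$, Lemma \ref{lemK} gives
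\begin{equation}\label{Md}
\cM_df(z)=f(z)-\omega(z_d)+\omega(\ell_d(z)).
\end{equation}
The operators $\cM_l$ with $l<d$ do not involve $z_d$, so $\cM_Af-\cN^A_dv(z_d)$ does not depend on $z_d$. By \eqref{split} and the fixed point equation for $v$, the set is invariant under $\cT$. It therefore contains $V$. In particular, \eqref{Md} holds for $V$, and $\beta^V_d(z,j,A)=\bar b(j)\vee\ell_d(z)$.

\medskip\noindent\emph{Step 3: company $c$ pays when company $c'$ is rich.}
Let $z$ have $u_c=1$, $u_{c'}=B$ and all other surpluses $0$, and let $z'=z-\e_c$. By \eqref{split},
\[
L(z')-L(z)=(L^c(0)\wedge1)\,\e_c\qquad\text{and}\qquad\tZ_T(z')=\tZ_T(z)-\chi\e_c .
\]
Compare the two states in the equation $V=\cT V$. The additional injections from $z'$ cost at most $\varepsilon(1-\chi)$. At time $T$, apply \eqref{slope} to $\cM_{A_1}V$ if $A_1\neq\{d\}$. If $A_1=\{d\}$, use \eqref{Md} and apply \eqref{slope} to $V$. In either case \eqref{slope} costs at most $\varepsilon\chi$. With $\ell=\ell_d(\tZ_T(z))\geq B+S^{c'}_T$, we obtain
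\[
V(z',i)-V(z,i)\geq-\varepsilon+\E_i\big[w_T\big(\omega(\ell-\chi,Y_T)-\omega(\ell,Y_T)\big);\,A_1=\{d\}\big].
\]
The function $\omega(\cdot,j)$ is concave and non-increasing. By \eqref{growth} applied to $v$, its slope at infinity is at most $\rho-1$. By Fatou's lemma, the lower limit of the right side as $B\to\infty$ is at least $-\varepsilon+2\varepsilon>0$. So for large $B$, company $c$ strictly prefers paying $1$ at $z$ to paying nothing. By (P), $b_c(i)<1$.

\medskip\noindent\emph{Step 4: company $c$ retains its cash when the rest of the group is empty.}
Now let $z$ have $u_c=2$ and all other surpluses $0$, and let $z'=z-\e_c$. By Step 3, the payment of $c$ in (P) exceeds $1$. By concavity,
\begin{equation}\label{contra}
V(z',i)\geq V(z,i).
\end{equation}
Let $(D,R)$ be the double barrier strategy with barrier $\beta^V$ started from $z'$, with surpluses $U^k$. Start instead from $z$, and replace $R^c$ by $(R^c-1)^+$ and $D^d$ by $(D^d-1)^+$. Only two surpluses change. That of $c$ becomes $U^c+1-R^c\wedge1\geq0$. That of $d$ becomes
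\[
U^d-1+R^c\wedge1+D^d\wedge1 .
\]
This is non-negative when $R^c\geq1$ or $D^d\geq1$. At other times, by \eqref{surplus}, it is at least $X^d-\sum_{l\in C(d)\setminus\{c\}}R^l$, which is non-negative by \eqref{cover} applied to each period $(T_n,T_{n+1}]$. So the modified strategy is admissible. Let $\sigma$ be the first time at which $D^d>0$. Since $R^c_T=(L^c_T(0)-1)^+$, comparing the payoffs gives
\begin{equation}\label{last}
V(z,i)-V(z',i)\geq\varepsilon\,\E_i\big[w_T\big((L^c_T(0)-1)^+\wedge1\big)\big]-\E_i[w_\sigma].
\end{equation}
The first term is positive by \eqref{unb}, and it does not depend on $\phi_d$.

Let $\phi_d\to\infty$. Lemma \ref{lemC} for the single company, together with \eqref{unb}, gives $v(x+1,j)-v(x,j)\to\infty$ for all $x$ and $j$. Since $\cE$ is finite, $\min_j\bar b(j)\to\infty$. Company $d$ pays at $T_n$ only if $Z^d_{T_n-}>\min_j\bar b(j)$, whereas $Z^d_{T_n-}\leq2+2(\eta_0+\dots+\eta_{n-1})$ for all prices. Hence $\sigma\to\infty$ almost surely, and $\E_i[w_\sigma]\to0$. For large $\phi_d$, \eqref{last} contradicts \eqref{contra}. This establishes (H).
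\end{proof}

\end{document}
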